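# Removing the cluster-induced target shift without cluster labels: minimax rates for linear models with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates whose distributions differ across clusters can shift the target of a marginal regression, and the available corrections for many small clusters require the cluster labels. We determine how far the covariates can replace the labels. We study a linear model with $N$ unlabeled records in clusters of bounded, unknown sizes, with at least a quarter of the records in nonsingleton clusters. The covariates are Gaussian, with known covariances and with intraclass correlations bounded away from one. Suppose that the conditional mean of each cluster effect is affine in the cluster mean of the covariates. Then, in every dimension $p$, the minimax squared error for a structural coefficient has exact order $1/\nu$. Here $\nu=E\min(L,N)$, where $L$ is the covariate likelihood ratio of a same-cluster pair. For an $s$-sparse vector the order is $\min\{1,s\log(ep/s)/\nu\}$, provided that $\log(ep/s)\le\nu^{1/10}$. Consistent estimation is therefore possible exactly when the sum of squared intraclass correlations diverges, which includes a range where records cannot be linked. The root-$N$ rate is attainable exactly when the covariate mutual information of a pair is at least $\log N-O(\sqrt{\log N})$. This second threshold also holds when the effects depend nonlinearly on their own cluster's covariates. Under dimension restrictions, we also adapt to unknown covariances.

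## 1 Introduction

In clustered data, covariates that vary between clusters can stand in for the unobserved cluster effects. Ye, Zhang, Chen, Wang and Liang (2026) showed that the marginal LASSO then concentrates around a shifted coefficient. They corrected the shift with cluster-constant synthetic covariates, extending the within-between decomposition (Mundlak, 1978; Neuhaus and Kalbfleisch, 1998). Their construction needs to know which records belong together, as do the within estimator and the conditional likelihood. That information is missing when repeated visits are de-identified, or when households and relatives go unrecorded. The law of a single record then does not identify the structural coefficient. However, the heterogeneity that creates the shift also makes records from one cluster resemble each other. This paper determines how much of the value of the labels can be recovered from that resemblance.

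Existing methods for latent groups cover other regimes. Grouped fixed effects (Bonhomme and Manresa, 2015) use a few large groups, and spectral deconfounding (Ćevid, Bühlmann and Meinshausen, 2020) uses a few pervasive factors. With many small clusters, the usual approach is to link the records first (Fellegi and Sunter, 1969; Lahiri and Larsen, 2005). Johndrow, Lum and Dunson (2018) showed that accurate linkage is often impossible, and asked which functionals remain estimable.

The closest theory concerns the broken sample problem, in which two correlated samples are observed without their pairing (DeGroot and Goel, 1980; Bai and Hsing, 2005). For $d$ Gaussian features with correlation $\rho$ bounded away from one, dependence is detectable exactly when $d\rho^2\to\infty$ (Jiao, Wu and Xu, 2025). Recovering most of the pairing requires mutual information of about $\log N$ (Dai, Cullina and Kiyavash, 2023). These results concern testing and matching. To our knowledge, the precision with which a regression coefficient can be estimated between the two thresholds, in the presence of cluster effects, has not been determined.

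We propose synthetic instruments that compare every record with every other record and never declare a link. The comparison kernel is antisymmetric, so the cluster effects cancel exactly over true pairs. It is also orthogonal to affine functions, so the far more numerous false pairs contribute only mean-zero noise.

Our main results concern the linear model with Gaussian covariates, known covariances and bounded clusters. Under an affine model for the cluster effects, we show that $N$ unlabeled records are worth $\nu=E\min(L,N)$ labeled ones, up to constants and in the worst case over cluster sizes. The quantity $\nu$ first grows exponentially with the number of heterogeneous covariates, then passes through an intermediate phase, and finally saturates at $N$. For effects that depend nonlinearly on the covariates, we obtain the sharp threshold for root-$N$ estimation.

Section 2 introduces the model, the information bound and the estimator. Section 3 gives the minimax rates and thresholds. Section 4 treats unknown covariances, and Section 5 discusses what remains open. All proofs are in the supplementary material.

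## 2 Unobserved clusters and synthetic instruments

### 2.1 Model and notation

The records $a=1,\ldots,N$ are partitioned into unobserved clusters $\mathcal C_1,\ldots,\mathcal C_m$ of sizes $n_1,\ldots,n_m$. We observe $X_a\in\mathbb R^p$ and $Y_a\in\mathbb R$, where
$$
Y_a=X_a^\top\beta+\alpha_i+\epsilon_a,\qquad X_a=\mu_i+\xi_a,\qquad a\in\mathcal C_i. \tag{1}
$$
The vectors $\mu_i\sim N(0,R)$ and $\xi_a\sim N(0,I_p-R)$ are independent, so each $X_a$ has law $P=N(0,I_p)$. The eigenvalues $\rho_1\ge\cdots\ge\rho_p$ of $R$ are the canonical intraclass correlations. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $x\wedge y=\min(x,y)$.

Let $P_1$ be the law of the covariates $(X,X')$ of two records in the same cluster. Let $P_0=P\otimes P$ and $L=dP_1/dP_0$, and let $E_1,E_0$ be the corresponding expectations. Define the *effective sample size* and the mutual information by
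$$
\nu=E_1(L\wedge N),\qquad \mathcal I=-\tfrac12\sum_l\log(1-\rho_l^2). \tag{2}
$$
In the eigenbasis of $R$, put
$$
G_l=\frac{X_l+X_l'}{\sqrt{2(1+\rho_l)}},\qquad G_l'=\frac{X_l-X_l'}{\sqrt{2(1-\rho_l)}}.
$$
These are independent standard normal variables under $P_1$, and
$$
\log L=\mathcal I+\tfrac12\sum_l\rho_l(G_l^2-G_l'^2). \tag{3}
$$
The sum is symmetric about zero and $E_1L=e^{2\mathcal I}$. Hence
$$
\tfrac12(e^{\mathcal I}\wedge N)\le\nu\le e^{2\mathcal I}\wedge N. \tag{4}
$$

### 2.2 Target shift without labels

The following family hides the structural coefficient from any marginal analysis. Draw a partition uniformly among those with $\lceil N/8\rceil$ pairs and singletons elsewhere. For a small vector $\beta$, let $\tau^2=\beta^\top(I-R)(I+R)^{-1}\beta$ and $\epsilon_a\sim N(0,1-\tau^2)$. Set
$$
\alpha_i=\begin{cases}-\beta^\top(I+R)^{-1}(X_a+X_b),&\mathcal C_i=\{a,b\},\\ -\beta^\top X_a+\delta_i,&\mathcal C_i=\{a\},\end{cases} \tag{5}
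$$
with independent $\delta_i\sim N(0,\tau^2)$. Let $Q_\beta$ be the resulting law of the unlabeled data.

**Theorem 1.** *Let $N\ge8$ and $\rho_1\le\bar\rho<1$. There are constants $c_0,C>0$, depending only on $\bar\rho$, such that the following hold for $|\beta|\le c_0$.*

*(I) Every record $(X_a,Y_a)$ has law $N(0,I_{p+1})$.*

*(II) $\mathrm{KL}(Q_\beta\|Q_0)\le C\nu|\beta|^2$.*

*(III) Given that record $a$ is paired, any rule identifies its partner with probability at most $C\sqrt{\nu/N}$.*

By part (I), the marginal target is zero for every $\beta$. Part (II) bounds what can be learned from the dependence between records, and it is free of the dimension. The same proof covers effects $\alpha_i=\mu_i^\top\gamma$ with a common $\gamma$, when $\beta$ lies in a span of eigenvectors of $R$ whose eigenvalues are bounded below. In that case take $\gamma=-R^{-1}\beta$ and $\tau^2=\beta^\top(R^{-1}-I)\beta$.

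### 2.3 The synthetic instrument estimator

Only about $\log N$ units of mutual information are needed. Let $d$ be the smallest integer with $-\frac12\sum_{l\le d}\log(1-\rho_l^2)\ge\log N$, and let $d=p$ if there is none. Obtain $R_*$ from $R$ by setting $\rho_l=0$ for $l>d$. Let $P_*$ and $L_*$ be the corresponding pair law and likelihood ratio.

Let $\Pi_1$ and $\Pi_2$ be the $L^2(P)$ projections onto affine functions of the first and second argument. Define
$$
w=L_*\wedge N,\qquad k(x,x')=(x-x')\,w(x,x'),\qquad h=(1-\Pi_1)(1-\Pi_2)k. \tag{6}
$$
The kernel $h$ is antisymmetric, and it is orthogonal to affine functions of either argument. The *synthetic instrument* of record $a$ is $W_a=\sum_{b\ne a}h(X_a,X_b)$. It uses neither the outcomes nor the labels. Put
$$
T=\sum_aW_aY_a,\qquad J=\tfrac12E_1\{h(X,X')(X-X')^\top\},\qquad K=\sum_in_i(n_i-1).
$$
We show below that $ET=KJ\beta$. The matrix $J$ is known, but the number $K$ of true ordered pairs is not. We estimate it by using the first covariate as an outcome, and define
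$$
\hat K=\max\Big\{\frac N4,\ e_1^\top J^{-1}\sum_aW_aX_{a1}\Big\},\qquad \hat\beta=\hat K^{-1}J^{-1}T. \tag{7}
$$

## 3 Theoretical properties

### 3.1 Regularity conditions

Write $X_{\mathcal C_i}$ for the covariates of cluster $i$ and $\bar X_i$ for their mean. Fix $\bar n\ge2$, $\bar\rho<1$ and $B>0$. From now on, constants depend only on these three numbers.

**(C1)** *Cluster sizes.* We have $N\ge8$ and $\max_in_i\le\bar n$. At least $N/4$ records lie in clusters of size two or more.

**(C2)** *Design.* The covariates follow (1) with $0\preceq R\preceq\bar\rho I_p$.

**(C3)** *Effects and errors.* The variables $(X_{\mathcal C_i},\alpha_i)$ are independent across clusters. The errors are independent of these variables and of each other, with $E\epsilon_a=0$ and $E\exp(\epsilon_a^2/B^2)\le2$. Moreover, $|\beta|\le B$ and
$$
\alpha_i=\bar X_i^\top\gamma_i+\delta_i,\qquad|\gamma_i|\le B,\qquad E\{\exp(\delta_i^2/B^2)\mid X_{\mathcal C_i}\}\le2,
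$$
for some nonrandom $\gamma_i$.

**(C4)** *Residual endogeneity.* For every $i$, $\mathrm{Var}\{E(\delta_i\mid X_{\mathcal C_i})\}\le\Delta^2$.

Let $\mathcal P(R,\Delta)$ be the class of models satisfying (C1)–(C4). The partition is unknown and varies over the class.

The case $\Delta=0$ is the Mundlak model with an exogenous residual. The vectors $\gamma_i$ may be dense and may differ across clusters, and the $\delta_i$ may be fixed nuisance constants. When $\Delta=B$, condition (C4) is vacuous. Then $\alpha_i$ can be any function of its cluster's covariates that is bounded by $B/2$.

### 3.2 Minimax rates

**Proposition 1.** *Under (C1)–(C4), $ET=KJ\beta$, and the following hold for every unit vector $v$.*

*(I) If $\nu$ exceeds a constant $\nu_0$, then $v^\top Jv\ge c\nu$.*

*(II) $\mathrm{Var}(v^\top T)\le C(N^2\nu+N^3\Delta^2)$.*

*(III) If $\Delta=0$ and $2\le q\le2\vee2\nu^{1/10}$, then $\|v^\top(T-KJ\beta)\|_q\le CN\sqrt{q\nu}$.*

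Combining this with Theorem 1 gives the main result.

**Theorem 2.** *For all $N\ge8$ and $p\ge1$, every known $R$ satisfying (C2), every $\Delta\ge0$ and every unit vector $v$,*
$$
\frac c\nu\ \le\ \inf_{\hat\theta}\sup_{\mathcal P(R,\Delta)}E(\hat\theta-v^\top\beta)^2\ \le\ C\Big(\frac1\nu+\frac{N\Delta^2}{\nu^2}\Big).
$$
*The upper bound is attained by $v^\top\hat\beta$ when $\nu\ge\nu_0$, and by zero otherwise.*

The minimax risk thus has exact order $1/\nu$ whenever $\Delta^2\le\nu/N$. No sparsity is needed, and $p$ may be arbitrarily large. For sparse coefficients, let $\hat\beta^{(s)}$ keep the $s$ largest entries of $\hat\beta$ in absolute value.

**Theorem 3.** *Let $R$ be known, and let $\mathcal P_s$ be the subclass of $\mathcal P(R,0)$ in which $\beta$ has at most $s$ nonzero entries, where $1\le s\le p$. If $\log(ep/s)\le\nu^{1/10}$, then*
$$
\inf_{\tilde\beta}\sup_{\mathcal P_s}E|\tilde\beta-\beta|^2\ \asymp\ 1\wedge\frac{s\log(ep/s)}\nu .
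$$
*The rate is attained by $\hat\beta^{(s)}$ or by zero. The lower bound holds without the restriction on $\log(ep/s)$.*

This is the usual sparse regression rate, with $\nu$ in place of $N$. Theorem 1 and Proposition 1 hold in every direction. Hence Theorems 2 and 3 extend by whitening to any known total covariance with eigenvalues bounded away from zero and infinity, with sparsity measured in the original coordinates.

### 3.3 Thresholds

**Corollary 1.** *Let $N\to\infty$, with $p$ and the known matrix $R$ depending on $N$. Consider the minimax risk in Theorem 2.*

*(I) For $\Delta=0$, the risk tends to zero if and only if $\mathrm{tr}(R^2)\to\infty$.*

*(II) For any $\Delta\in[0,B]$, the risk is $O(1/N)$ if and only if*
$$
\liminf\frac{\mathcal I-\log N}{\sqrt{\log N}}>-\infty .
$$

*(III) Let $\Delta=0$, and fix $\kappa>0$ and $\rho\in(0,\bar\rho]$. Suppose that $R$ has $p_0\sim\kappa\log N$ eigenvalues equal to $\rho$, and that the others are zero. Then the risk is $N^{-e(\kappa)+o(1)}$, where*
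$$
e(\kappa)=\min_{0\le t\le1}\{1-t+\kappa\psi(t)\},\qquad\psi(t)=-\tfrac t2\log(1-\rho^2)-\tfrac12\log(1-t^2\rho^2).
$$

Part (III) has three phases. The table also gives their boundaries for $\rho=1/2$.

| Range of $\kappa$ | For $\rho=1/2$ | Exponent $e(\kappa)$ |
|---|---|---|
| $\kappa\le1/\psi'(1)$ | $\kappa\le2.10$ | $-\kappa\log(1-\rho^2)$ |
| $1/\psi'(1)<\kappa<1/\psi'(0)$ | $2.10<\kappa<6.95$ | strictly concave, increasing to $1$ |
| $\kappa\ge1/\psi'(0)$ | $\kappa\ge6.95$ | $1$ |

In the first two phases, $\beta$ is estimable at a polynomial rate. Yet by Theorem 1(III), no rule links more than a vanishing fraction of the records in the family (5). The exponent has the same form as the soft-covering exponent of information theory (Hayashi, 2006; Bastani Parizi, Telatar and Merhav, 2017).

## 4 Adaptation to unknown covariances

Without labels, an analyst may not know which covariates are heterogeneous. The identity $E\sum_aW_a(Y_a-X_a^\top\beta)=0$ remains valid when the kernel is built from the wrong $R$. We can therefore impose the moment conditions of many candidates at once.

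Suppose that $R$ vanishes outside $p_0\ge1$ unknown rows and the same columns. Let $\mathcal R$ be a minimal $N^{-2}$-net, in Frobenius norm, of all such matrices satisfying (C2). For $R'\in\mathcal R$, define $h_{R'}$ by (6) and $\nu(R')$ by (2), and let
$$
T_{R'}(b)=\sum_{a\ne a'}h_{R'}(X_a,X_{a'})(Y_a-X_a^\top b).
$$
Put $q_0=p_0^2\log N+p_0\log p$ and $q=C_0q_0$, where $C_0$ is a large constant. Let $(\check\beta,\check t)$ minimize $t\ge0$ over $s$-sparse $b$ with $|b|\le B$, subject to
$$
\|T_{R'}(b)\|_\infty\le C_1N\sqrt{q\{t+\nu(R')\}}\quad\text{for all }R'\in\mathcal R, \tag{8}
$$
where $C_1$ is another large constant.

**Theorem 4.** *Assume (C1)–(C4) with $\Delta=0$.*

*(I) Suppose that $\beta$ is $s$-sparse, $R$ is unknown and supported on $p_0$ coordinates, and $q_0^{10}+s^2q_0\le c\nu$. Then, with probability at least $1-1/N$,*
$$
|\check\beta-\beta|^2\le Csq_0/\nu .
$$

*(II) Suppose instead that (C2) holds for $\Sigma^{-1/2}X_a$, where both $R$ and $\Sigma$ are unknown. Assume that the eigenvalues of $\Sigma$ lie in $[1/\lambda,\lambda]$ and that $(p^2\log N)^{10}\le c\nu$. Then there is an estimator with*
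$$
|\check\beta-\beta|^2\le Cp^3\log N/\nu
$$
*with probability at least $1-2/N$. Here the constants also depend on $\lambda$.*

In part (II), we round the entries of $N^{-1}\sum_aX_aX_a^\top$ to multiples of $N^{-1/2}$ and whiten by the result. We then apply (8) with $s=p_0=p$ and with $B$ enlarged by a constant factor, and transform back.

In the setting of Corollary 1(III), with $p_0$ heterogeneous coordinates, part (I) attains the exponent $e(\kappa)$ when $s$ and $\log p$ are $N^{o(1)}$. Part (II) attains it with no knowledge of either covariance when $p=N^{o(1)}$.

## 5 Discussion

In the model studied here, covariate heterogeneity both creates the target shift and supplies the information needed to remove it. Of order $\log N$ moderately heterogeneous covariates make the labels dispensable, up to a constant factor in the risk. Several questions remain.

*Nonlinear cluster effects.* When $\Delta$ is of constant order, Theorem 2 gives the sharp root-$N$ threshold, and it gives consistency once $\nu/\sqrt N\to\infty$. Below the root-$N$ threshold, our two bounds do not match in this case.

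*Cluster sizes.* The rates are worst-case over bounded cluster sizes, and the lower bound uses pairs and singletons. If larger clusters are known to be common, kernels on triples or larger sets may do better.

*Other models and computation.* The identity $ET=KJ\beta$ extends to non-Gaussian covariates with a known law, but our sharp bounds use normality. We do not treat nonlinear links or limit distributions. Given the Gaussian integrals in $h$ and $J$, the estimator (7) is a sum over pairs. The adaptive estimator (8) searches a large net, and we do not know an efficient version.

## Supplementary Material

## A Proofs

Rescaling $Y$, we take $B=2$. For a unit vector $v$, write $k_v=v^\top k$, $h_v=v^\top h$ and $D_v=v^\top(X-X')$.

### A.1 Auxiliary results

Let $\nu_*=E_1w$, which is also the mean of $w$ under $P_*$. If $d=p$, then $\nu_*=\nu$. If $d<p$, then both lie in $[N/2,N]$ by (4). In either case, the mutual information of $P_*$ is at most $\log N+C$ and at least $\mathrm{tr}(R_*^2)/2$. Hence (4) gives
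$$
\nu/2\le\nu_*\le2\nu,\qquad1+\mathrm{tr}(R_*^2)\le C\log(3\nu). \tag{S1}
$$

**Lemma 1.** *Let $\tilde P$ have density $w/\nu_*$ with respect to $P_1$ or to $P_*$. Then, for all $u,u'\in\mathbb R^p$,*
$$
\tilde E e^{u^\top X+u'^\top X'}\le e^{C(|u|^2+|u'|^2)},\qquad\tilde E(X-X')(X-X')^\top\succeq(1-\bar\rho)I .
$$
*The same holds for the law with density $(L\wedge N)/\nu$ with respect to $P_1$.*

*Proof.* Use the coordinates $(G,G')$ of the base measure, and let $\varphi$ be the standard normal density. By (3), $\tilde P$ is invariant under a sign change of any coordinate. Given all the others, one coordinate has density proportional to $\varphi(g)\omega(g^2)$, where $\log\omega$ is $\bar\rho/2$-Lipschitz.

By monotone likelihood ratios, the absolute value of this coordinate lies stochastically between those of $N\{0,(1+\bar\rho)^{-1}\}$ and $N\{0,(1-\bar\rho)^{-1}\}$. Its conditional second moment is therefore at least $1/2$. The conditional mean of $\cosh(tg)$ is at most $\exp[t^2/\{2(1-\bar\rho)\}]$.

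By sign symmetry, the moment generating function of $(G,G')$ is the mean of a product of hyperbolic cosines. Bounding the factors one at a time gives the first claim. The second follows because the coordinates are uncorrelated and $X_l-X_l'=\sqrt{2(1-\rho_l)}\,G_l'$. The proof does not use the value of $d$, so it covers $L\wedge N$. ∎

**Lemma 2.** *Let $r=(3+\bar\rho)/2$, so that $r<2$.*

*(I) Under both $P_0$ and $P_1$, $\|h_v-k_v\|_q\le Cq^{3/2}\log(3\nu)$ for $q\ge2$.*

*(II) For all $f,g\in L^r(P)$, $|E_0\{h_vf(X)g(X')\}|\le C\|f\|_r\|g\|_r$.*

*Proof.* (I) Write $\Pi_1k_v=m_0(x')+x^\top m_1(x')$, where $m_0=\int k_v\,dP(x)$ and $m_1=\int xk_v\,dP(x)$. Let $\mathcal V$ be the span of $v$ and the first $d$ eigenvectors of $R$, with orthogonal projection $\Pi_{\mathcal V}$. The function $k_v$ depends on $x$ only through $\Pi_{\mathcal V}x$, so $m_1\in\mathcal V$.

We have $|k_v|\le|D_v|L_*$, and $L_*(x,x')\,dP(x)$ is the law $N(R_*x',I-R_*^2)$. The Cauchy–Schwarz inequality therefore gives
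$$
|m_0|\vee|m_1|\le\zeta(x'):=(1+|R_*x'|)\{1+|v^\top(I-R_*)x'|\}.
$$
Given $X'$, the variable $X^\top m_1(X')$ is Gaussian under either law. Its standard deviation is at most $\zeta$, and its absolute mean is at most $\zeta|\Pi_{\mathcal V}RX'|$. Since $\|\Pi_{\mathcal V}R\|_F^2\le1+\mathrm{tr}(R_*^2)$, Hölder's inequality gives
$$
\|\Pi_1k_v\|_q\le Cq^{3/2}\{1+\mathrm{tr}(R_*^2)\}.
$$
Antisymmetry gives the same bound for $\Pi_2k_v$.

Finally, $\Pi_1\Pi_2k_v$ is affine in each argument, antisymmetric, and odd under $(x,x')\mapsto(-x,-x')$. It therefore equals $u^\top(x-x')$ for some $u$ with $|u|\le\|\Pi_1k_v\|_{L^2(P_0)}$. Now apply (S1).

(II) Affine functions have Gaussian moments. By duality, the projection onto them is bounded on $L^r(P)$, uniformly in $p$. Moving the projections onto $f$ and $g$, it suffices to bound $E_*\{|D_v||f(X)||g(X')|\}$, where $E_*$ is expectation under $P_*$.

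Gaussian hypercontractivity (Nelson, 1973) states that
$$
E_*\{F(X)F'(X')\}\le\|F\|_{1+\bar\rho}\|F'\|_{1+\bar\rho}.
$$
Apply Hölder's inequality with exponent $t=r/(1+\bar\rho)>1$ on the factor $|fg|$. Then take $F=|f|^t$ and $F'=|g|^t$. ∎

The next lemma bounds the information in a list that contains one true partner. Its truncation argument is in the style of soft covering.

**Lemma 3.** *Let $(Z,Z')$ have density $\Lambda$ with respect to the product of its marginals. Let $\eta$ be jointly distributed with $(Z,Z')$, with $E(\eta\mid Z)=0$ and $E(\eta^2\mid Z)\le\tau^2$. Form a list of length $M\ge3$ by placing $Z'$ at a uniform position among $M-1$ independent draws from its marginal. Put $\omega=1\wedge(\Lambda/M)$ and $\hat\eta=E(\eta\mid Z,\text{list})$. Then*
$$
E\hat\eta^2\le5E(\eta^2\omega)+16\tau^2E\omega .
$$
*Moreover, any rule finds the position of $Z'$ with probability at most $2(E\omega)^{1/2}$.*

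*Proof.* By Jensen's inequality, we may replace $\eta$ by $E(\eta\mid Z,Z')$. Let $\Lambda_b$ and $\eta_b$ be the values at $Z$ and the $b$th list entry. Let $\bar E$ and $\bar P$ refer to the law under which $Z$ and all entries are independent. Put
$$
S=M^{-1}\sum_b\Lambda_b,\qquad V=M^{-1}\sum_b\Lambda_b\eta_b .
$$
The observed data have density $S$ with respect to $\bar P$, and $\hat\eta=V/S$. Thus $E\hat\eta^2=\bar E(V^2/S)$.

Split both sums according to whether $\Lambda_b\le M$. With $0/0=0$, the Cauchy–Schwarz inequality gives
$$
V^2/S\le V_\le^2/S_\le+V_>^2/S_>,\qquad\bar E(V_>^2/S_>)\le E(\eta^2;\Lambda>M)\le E(\eta^2\omega).
$$
Given $Z$, the mean of $V_\le$ under $\bar P$ is $-E(\eta;\Lambda>M\mid Z)$. Its variance is at most $M^{-1}E(\Lambda\eta^2;\Lambda\le M\mid Z)$. Hence $\bar EV_\le^2\le E(\eta^2\omega)$, and the event $\{S_\le\ge1/4\}$ contributes at most $4E(\eta^2\omega)$.

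On the complementary event, use $V_\le^2/S_\le\le M^{-1}\sum_b\Lambda_b\eta_b^2$. Let $S'$ be $S_\le$ with its first term removed. By symmetry and conditional independence, the contribution given $Z$ is at most $\tau^2\bar P(S'<1/4\mid Z)$.

Suppose that $E(\omega\mid Z)\le1/4$. Then $S'$ has conditional mean at least $\frac23\cdot\frac34=\frac12$ and conditional variance at most $E(\omega\mid Z)$. Chebyshev's inequality gives
$$
\bar P(S'<1/4\mid Z)\le16E(\omega\mid Z).
$$
This bound is trivial when $E(\omega\mid Z)>1/4$, so the first claim follows.

The best rule finds $Z'$ with probability $M^{-1}\bar E\max_b\Lambda_b$. Bound the maximum by the sum of the terms above $M$ plus the Euclidean norm of the rest. The probability is then at most
$$
\Pr(\Lambda>M)+\{M^{-1}E(\Lambda;\Lambda\le M)\}^{1/2}\le2(E\omega)^{1/2}.\qquad∎
$$

We also use two published moment inequalities, valid for $q\ge2$ with universal constants. For independent centered $A_i$, Rosenthal's inequality in the form of Pinelis (1994) is
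$$
\Big\|\sum_iA_i\Big\|_q\le C\Big\{\sqrt q\Big(\sum_iEA_i^2\Big)^{1/2}+q\Big(\sum_iE|A_i|^q\Big)^{1/q}\Big\}. \tag{S2}
$$
Next, let the $O_i$ be independent. For $i\ne j$, let $H_{ij}=H_{ij}(O_i,O_j)$ have zero conditional mean given either argument. Decoupling (de la Peña, 1992) and the inequality of Giné, Latała and Zinn (2000; see also Adamczak, 2006, Corollary 1) give
$$
\Big\|\sum_{i\ne j}H_{ij}\Big\|_q\le C(\sqrt q\,S_1+qS_2+q^{3/2}S_3+q^2S_4). \tag{S3}
$$
Here $S_1^2=\sum EH_{ij}^2$ and $S_4^q=\sum E|H_{ij}|^q$, and
$$
S_2=\sup\Big\{\sum_{i\ne j}EH_{ij}f_i(O_i)g_j(O_j):\sum_iEf_i^2\le1,\ \sum_jEg_j^2\le1\Big\},
$$
$$
S_3^q=\sum_iE\Big\{\sum_jE(H_{ij}^2\mid O_i)\Big\}^{q/2}+\sum_jE\Big\{\sum_iE(H_{ij}^2\mid O_j)\Big\}^{q/2}.
$$

### A.2 Proof of Theorem 1

Write $Y_a=U_a+\epsilon_a$. For a singleton, $U_a=\delta_i$. For a pair $\{a,b\}$,
$$
U_a=\beta^\top(I+R)^{-1}(RX_a-X_b).
$$
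In both cases, $U_a\sim N(0,\tau^2)$ is independent of $X_a$, and $\tau\le|\beta|$. This proves (I). Below we use only these facts and the joint normality and exchangeability within a pair.

Let $\mathbf X$ and $\mathbf Y$ denote all the covariates and outcomes. The law of $\mathbf X$ does not depend on $\beta$. Under $Q_0$, the vector $\mathbf Y$ is standard normal and independent of $\mathbf X$. Let $f$ be the conditional density of $\mathbf Y$ given $\mathbf X$ under $Q_\beta$, taken with respect to the standard normal law. Differentiating the Gaussian convolution gives
$$
\partial_a\log f(\mathbf Y)=\frac{E(\eta_a\mid\mathbf X,\mathbf Y)}{1-\tau^2},\qquad\eta_a=U_a-\tau^2Y_a .
$$
The Gaussian logarithmic Sobolev inequality (Gross, 1975) bounds the relative entropy by half the mean of $|\nabla\log f|^2$. Therefore
$$
\mathrm{KL}(Q_\beta\|Q_0)\le\frac1{2(1-\tau^2)^2}\sum_aE\{E(\eta_a\mid\mathbf X,\mathbf Y)\}^2. \tag{S4}
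$$
Given the partition, $\eta_a$ is centered Gaussian with variance at most $\tau^2$. It is uncorrelated with $Z_a=(X_a,Y_a)$, and hence independent of it.

Fix $a$. Reveal whether $a$ is paired, and reveal every pair that does not contain $a$. This can only increase the $a$th term of (S4). If $a$ is a singleton, the conditional mean of $\eta_a$ is zero. Otherwise, its partner is uniform among
$$
M=N-2\lceil N/8\rceil+1\ge N/2
$$
remaining records. The other candidates are independent $N(0,I_{p+1})$ vectors, and the revealed pairs are independent of all of them. Thus Lemma 3 applies.

The pair density factors as $\Lambda=L\ell$. Here $\ell$ is the conditional density of $(Y,Y')$ given $(X,X')$, with respect to $N(0,I_2)$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density with $\sigma^2=1-\tau^2$. Completing the square gives
$$
\int\varphi_\sigma(y-u)^3\varphi(y)^{-2}\,dy\le\sigma^{-3}e^{3u^2}.
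$$
By Jensen's inequality, it follows that
$$
E(\ell^2\mid X,X')\le CE\{e^{3(U^2+U'^2)}\mid X,X'\}.
$$

Tilt the law of the pair by $(L\wedge N)/\nu$. Each of $U$ and $U'$ is a linear function of $(X,X')$ with coefficient norm at most $C\tau$, plus an independent Gaussian term of variance at most $\tau^2$. By Lemma 1, both are sub-Gaussian with parameter $C\tau$ under the tilted law. For small $c_0$, we therefore have $\tilde E\ell^2\le C$ and $\tilde E\eta^4\le C\tau^4$.

Since $\omega\le2(1+\ell)(L\wedge N)/N$, the Cauchy–Schwarz inequality gives
$$
E\omega\le C\nu/N,\qquad E(\eta^2\omega)\le C\tau^2\nu/N .
$$
By Lemma 3, each term of (S4) is at most $C\tau^2\nu/N$, which proves (II). The last claim of Lemma 3 proves (III). ∎

### A.3 Proof of Proposition 1

*Decomposition and mean.* Let $O_i$ be the data of cluster $i$. Write $v^\top T=\sum_iA_i+\sum_{i\ne j}H_{ij}$, where
$$
A_i=\sum_{a\ne b\in\mathcal C_i}h_v(X_a,X_b)(X_a^\top\beta+\epsilon_a),\qquad H_{ij}=\sum_{a\in\mathcal C_i,\,b\in\mathcal C_j}h_v(X_a,X_b)Y_a .
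$$
The effect $\alpha_i$ has dropped out of $A_i$ by antisymmetry. Antisymmetry and exchangeability also give $EA_i=n_i(n_i-1)v^\top J\beta$. Since $h$ is orthogonal to constants, $E(H_{ij}\mid O_i)=0$. Hence $ET=KJ\beta$.

*Part (I).* Lemmas 1 and 2 give
$$
v^\top Jv\ge(1-\bar\rho)\nu_*/2-C\log(3\nu).
$$
By (S1), this is at least $c\nu$ when $\nu$ is large.

*Basic moment bounds.* By (C2) and (C3), there are vectors $u_a$ with $|u_a|\le C$ such that
$$
E(|Y_a|^q\mid X_a=x)\le y_q(x):=C^q(q^{q/2}+|u_a^\top x|^q).
$$
Under either $P_1$ or $P_*$, Lemma 1 gives
$$
E\{w|D_v|^qy_q(X)\}\le(Cq)^q\nu . \tag{S5}
$$
By Lemma 2 and Hölder's inequality, replacing $h_v$ by $k_v$ changes any summand of $A_i$ or $H_{ij}$ by at most
$$
e_q:=Cq^2\log(3\nu)
$$
in $L^q$. Note that $e_q\le Cq^3\nu^{1/q}$.

*Within clusters.* Since $w\le N$, the bound (S5), with $\beta$ in place of $u_a$, gives
$$
E|A_i|^q\le(Cq)^qN^{q-1}\nu+(Ce_q)^q .
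$$
By (S2),
$$
\Big\|\sum_i(A_i-EA_i)\Big\|_q\le CN(\sqrt{q\nu}+q^5\nu^{1/q}). \tag{S6}
$$

*Between clusters.* Let $a\in\mathcal C_i$ and $b\in\mathcal C_j$ with $i\ne j$, and write $F=k_v(X_a,X_b)Y_a$. We have $w^q\le N^{q-2}wL_*$, so (S5) gives
$$
E|F|^q\le(Cq)^qN^{q-2}\nu .
$$
Next use $w^2\le wL_*$, and apply Jensen's inequality to the probability measure $L_*\,dP$. For $O=O_i$ or $O=O_j$, this gives
$$
E\{E(F^2\mid O)\}^{q/2}\le E_*\{w^{q/2}|D_v|^qy_q(X)\}\le(Cq)^qN^{q/2-1}\nu .
$$
The remainder $h_v-k_v$ adds at most $CNe_2$ to $S_1$, and at most $CNe_q$ to each of $S_3$ and $S_4$. Summing over clusters, we obtain
$$
S_1\le CN\sqrt\nu,\qquad S_3+S_4\le Cq^3N\nu^{1/q}.
$$

To bound $S_2$, apply Lemma 2(II) to the functions $E(Y_af_i\mid X_a)$ and $E(g_j\mid X_b)$. Since $r<2$, Hölder's inequality bounds their $L^r$ norms by $C\|f_i\|_2$ and $\|g_j\|_2$. Hence
$$
S_2\le C\sup\sum_{i,j}\|f_i\|_2\|g_j\|_2\le CN .
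$$

*Part (III).* If $\Delta=0$, then $E(Y_a\mid X_a)$ is affine, so $E(H_{ij}\mid O_j)=0$. Thus (S3) applies and gives
$$
\Big\|\sum_{i\ne j}H_{ij}\Big\|_q\le CN(\sqrt{q\nu}+q^5\nu^{1/q}). \tag{S7}
$$
It remains to check that $q^5\nu^{1/q}\le C\sqrt{q\nu}$. This is immediate for $q\le20$. For $20\le q\le2\nu^{1/10}$, it follows from $q^{9/2}\le C\nu^{9/20}$.

*Part (II).* In general, $E(Y_a\mid X_a)$ is an affine function plus a function of $L^2$ norm at most $\Delta$. By Lemma 2(II), the variable $H_{ij}'=E(H_{ij}\mid O_j)$ satisfies $\|H_{ij}'\|_2\le C\Delta$. The sums $\sum_{i\ne j}H_{ij}'$ are centered and independent over $j$, so their total has variance at most $CN^3\Delta^2$.

The kernels $H_{ij}-H_{ij}'$ have zero conditional mean given either argument. Their sum therefore has variance at most $2S_1^2\le CN^2\nu$. Combining these bounds with (S6) at $q=2$ completes the proof. ∎

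### A.4 Proofs of Theorems 2 and 3

*Upper bounds.* If $\nu<\nu_0$, the zero estimator suffices, so assume $\nu\ge\nu_0$. Then $\|J^{-1}\|_{\rm op}\le C/\nu$, and
$$
v^\top(\hat\beta-\beta)=\frac{v^\top J^{-1}(T-KJ\beta)+(K-\hat K)v^\top\beta}{\hat K}.
$$
The outcome $X_{a1}$ satisfies the model with coefficient $e_1$ and $\Delta=0$. Also $K\ge N/4$, so the maximum in (7) can only reduce $|\hat K-K|$. Proposition 1(III) thus gives $\|\hat K-K\|_q\le CN\sqrt{q/\nu}$.

Since $\hat K\ge N/4$, Proposition 1(II) proves the upper bound of Theorem 2. When $\Delta=0$, we also obtain
$$
\|v^\top(\hat\beta-\beta)\|_q\le C\sqrt{q/\nu}
$$
for every $q$ in the range of Proposition 1(III).

For Theorem 3, let $\mathcal S$ be the union of the supports of $\hat\beta^{(s)}$ and $\beta$. The vector $\hat\beta^{(s)}$ is a best $s$-sparse approximation of $\hat\beta_{\mathcal S}$. Therefore
$$
|\hat\beta^{(s)}-\beta|^2\le4|(\hat\beta-\beta)_{\mathcal S}|^2\le4(2s)^{1-2/q}\Big(\sum_l|\hat\beta_l-\beta_l|^q\Big)^{2/q}.
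$$
Take $q=2\log(ep/s)$. The expectation is at most $Cs(p/s)^{2/q}q/\nu\le Cs\log(ep/s)/\nu$. The zero estimator has risk at most $B^2$.

*Lower bounds.* For small $c_0$, each $Q_\beta$ is a mixture over partitions of models in $\mathcal P(R,0)$ with coefficient $\beta$. For Theorem 2, apply Le Cam's two-point bound to $0$ and $c\nu^{-1/2}v$, using Theorem 1(II).

For Theorem 3, take a set of $s$-sparse unit vectors at mutual distance at least $1/2$. There is such a set with at least two elements and with log-cardinality at least $cs\log(ep/s)$ (see Raskutti, Wainwright and Yu, 2011). Scale it to radius $t$, where
$$
t^2=c'\{1\wedge s\log(ep/s)/\nu\}.
$$
By Theorem 1(II), each divergence from $Q_0$ is at most a small multiple of the log-cardinality when $c'$ is small. Fano's method (Tsybakov, 2009, Theorem 2.5) then bounds the risk below by $ct^2$. ∎

### A.5 Proof of Corollary 1

Part (I) follows from Theorem 2, (4) and $\mathcal I\asymp\mathrm{tr}(R^2)$.

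For part (II), Theorem 2 shows that the risk is $O(1/N)$ exactly when $\liminf\nu/N>0$. By (3), the variable $\log L-\mathcal I$ has variance $\mathrm{tr}(R^2)\le2\mathcal I$ under $P_1$. Suppose that $(\log N-\mathcal I)/\sqrt{\log N}\to\infty$ along a subsequence. Chebyshev's inequality then gives $L/N\to0$ in probability, so $\nu/N\to0$.

Conversely, suppose that $\mathcal I\ge\log N-C\sqrt{\log N}$. Then $\mathrm{tr}(R^2)\ge c\log N$, and Lyapunov's central limit theorem applies to (3). It shows that $P_1(L\ge N)$ is bounded away from zero, and hence so is $\nu/N$.

For part (III), (3) gives $E_1L^t=e^{p_0\psi(t)}$. Let $t$ be the minimizer in the definition of $e(\kappa)$, and let $E^{(t)}$ be expectation under the law proportional to $L^t\,dP_1$. Then
$$
\nu=N^{1-t}e^{p_0\psi(t)}\,E^{(t)}\big[(L/N)^{1-t}\wedge(L/N)^{-t}\big].
$$
The last factor is at most one. Under the tilted law, $\log L/\log N\to\kappa\psi'(t)$ in probability. This limit equals one if $0<t<1$, is at most one if $t=1$, and is at least one if $t=0$. In each case the last factor is $N^{-o(1)}$. ∎

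### A.6 Proof of Theorem 4

For small $c$, the assumptions give
$$
3\log(Np|\mathcal R|)\le q\le\nu^{1/10},\qquad p_0\le q,\qquad\nu\ge\nu_0 .
$$

*Step 1: the case $R\in\mathcal R$.* Fix $R'\in\mathcal R$, and use primes for its kernel and effective sample size. We claim that
$$
\|v^\top T_{R'}(\beta)\|_q\le CN\sqrt{q(\nu+\nu')}. \tag{S8}
$$
The proof of (S7) uses the data only through independence across clusters, the marginal law $P$, the conditional moment bound, and the affine conditional mean. It therefore applies with $\nu'$ in place of $\nu$. Since $\nu'^{1/q}\le e$ and $q^5\le\sqrt{q\nu}$, the between-cluster part satisfies (S8).

The within-cluster summands are $h_v'(X_a,X_b)\epsilon_a$, and they are centered. Put $\bar w=L\wedge N$. Splitting according to whether $L>N$, and using Lemma 1, we have
$$
E_1(w'D_v^2)\le E_1(\bar wD_v^2)+\tfrac12E_0\{(\bar w^2+w'^2)D_v^2\}\le C(\nu+\nu').
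$$
Thus $E_1k_v'^2\le CN(\nu+\nu')$. Trivially, $\|k_v'\|_q\le CN\sqrt q$.

Both $\|R\|_F^2$ and $\|R'\|_F^2$ are at most $p_0$. The proof of Lemma 2(I) therefore gives $\|h_v'-k_v'\|_u\le Cu^{3/2}p_0$ under $P_1$, for every $u\ge2$. Since $N^{1/q}\le e$, (S2) now proves (S8).

Let $\hat J=\sum_{a\ne b}h_R(X_a,X_b)X_a^\top$. By Proposition 1(III), each entry of $\hat J-KJ$ has $L^q$ norm at most $CN\sqrt{q\nu}$. Apply Markov's inequality at $e^2$ times these norms, and take a union bound. With probability at least $1-e^{-q}$, the pair $(\beta,\nu)$ is feasible in (8), and every entry of $\hat J-KJ$ is at most $CN\sqrt{q\nu}$ in absolute value.

On this event, $\check t\le\nu$. Put $z=\check\beta-\beta$, which is $2s$-sparse. Then
$$
\|\hat Jz\|_\infty=\|T_R(\beta)-T_R(\check\beta)\|_\infty\le CN\sqrt{q\nu}.
$$
Together with Proposition 1(I), this gives
$$
(cN\nu-CsN\sqrt{q\nu})|z|^2\le z^\top\hat Jz\le C\sqrt s\,|z|N\sqrt{q\nu}.
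$$
Since $s^2q$ is a small multiple of $\nu$, we conclude that $|z|^2\le Csq/\nu$.

*Step 2: change of measure.* Consider two models with the same conditional law of the outcomes given the covariates. Suppose that the second satisfies (C2). Suppose also that the covariance matrices of each cluster differ by at most a small $\varepsilon$ in Frobenius norm.

For centered Gaussian laws whose relative covariance has eigenvalues $1+\theta_j$, with $|\theta_j|\le1/2$,
$$
1+\chi^2=\prod_j(1-\theta_j^2)^{-1/2}\le\exp\Big(\sum_j\theta_j^2\Big).
$$
Multiply over clusters and apply the Cauchy–Schwarz inequality. An event of probability at most $e^{-q}$ in the second model then has probability at most
$$
\exp(-q/2+CN\varepsilon^2) \tag{S9}
$$
in the first.

Let $R^\circ\in\mathcal R$ be closest to $R$, with likelihood ratio $L^\circ$. We have $\nu=E_0(L^2\wedge NL)$, and the map $t\mapsto t^2\wedge Nt$ is $2N$-Lipschitz. Hence
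$$
|\nu(R^\circ)-\nu|\le2NE_0|L-L^\circ|\le C/N .
$$
Step 1 applied to $R^\circ$, followed by (S9) with $\varepsilon=CN^{-2}$, proves part (I).

*Step 3: unknown $\Sigma$.* Apply Bernstein's inequality over the independent clusters. With probability at least $1-1/N$, the rounded sample covariance is within $C\sqrt{\log N/N}$ of $\Sigma$ in every entry. It then belongs to a nonrandom set of at most $(C\log N)^{p^2}$ grid matrices with this property.

Fix such a matrix $\Sigma'$. The covariates $\Sigma'^{-1/2}X_a$ have cluster covariances within $\varepsilon=Cp\sqrt{\log N/N}$ of those of (1) with $R=R^\circ$. The transformed coefficient $\Sigma'^{1/2}\beta$ and the transformed $\gamma_i$ remain bounded.

Take $s=p_0=p$, so that $q_0\asymp p^2\log N$. By Step 1 and (S9), the squared error exceeds $Cpq/\nu$ with probability at most
$$
\exp(-C_0q_0/2+Cp^2\log N).
$$
For large $C_0$, the sum of these probabilities over $\Sigma'$ is at most $1/N$. Transforming back proves part (II). ∎
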